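\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\OP}{O_{\mathbf P}}
\newcommand{\GM}{\hat G_n}
\newcommand{\GB}{\hat G_n^{\Pi}}

\title{How fast can Bayes and maximum likelihood merge in\\ $L^1$-Wasserstein deconvolution of Laplace mixtures?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution $G_0$ on the real line is to be recovered from $n$ observations with additive standard Laplace errors. Scricciolo (2018) bounded the $L^1$-Wasserstein distance between the Dirichlet process posterior mean and the nonparametric maximum likelihood estimator by adding up their two errors. We prove that this step loses only a constant factor, for every $G_0$ with a finite fifth moment and for every prior. The prior may depend on $n$ and on $G_0$, but not on the data. A posterior mean thus merges with the maximum likelihood estimator at a given rate if and only if both converge to $G_0$ at that rate. The fastest possible rate of merging is an explicit functional $\rho_n(G_0)$, which is also the exact order of the risk of the maximum likelihood estimator at $G_0$. It lies between $n^{-1/3}$ and $n^{-1/5}$, and every intermediate exponent occurs. It is of order $n^{-1/5}$ exactly when $G_0$ has an absolutely continuous component. For finitely supported $G_0$ it is of order $n^{-1/3}$, and a Dirichlet process prior attains it up to a factor $\log^{1/3}n$. The lower bound comes from a conflict between the gaps in the support of the maximum likelihood estimator and a log-convexity inequality that all posterior means satisfy.
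\end{abstract}

\section{Introduction}

This note asks how closely a Bayes estimator can agree with the maximum likelihood estimator (MLE) when a distribution function is recovered from noisy data. The model is
\[
X=Y+Z,
\]
where $Y$ has an unknown distribution $G_0$ and the error $Z$ is independent of $Y$, with density $f(z)=\frac12e^{-|z|}$. Let $\mathscr G$ be the set of all Borel probability measures on $\R$ and put $p_G:=G*f$. We observe independent variables $X_1,\ldots,X_n$ with density $p_0:=p_{G_0}$. With $L(G):=\prod_{i=1}^np_G(X_i)$, the MLE and the Bayes estimator for a prior $\Pi$ on $\mathscr G$ are
\[
\GM:=\underset{G\in\mathscr G}{\arg\max}\,L(G),\qquad
\GB(\cdot):=\frac{\int G(\cdot)L(G)\,\Pi(\dd G)}{\int L(G)\,\Pi(\dd G)}.
\]
They \emph{merge at rate} $k_n$ if $W_1(\GB,\GM)=\OP(k_n)$, where $W_1$ is the $L^1$-Wasserstein distance.

In familiar problems the two procedures are much closer to each other than to the truth. In a regular parametric model with a smooth prior, they differ by $\OP(n^{-1})$, while each has an error of order $n^{-1/2}$. The same happens in the present nonparametric problem if the noise is removed. The MLE is then the empirical measure $\Pn$, and a Dirichlet process prior with base measure $\alpha$ has posterior mean $(\alpha+n\Pn)/(\alpha(\R)+n)$. When first moments are finite, these are at $W_1$-distance $\OP(n^{-1})$.

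For Laplace errors, Scricciolo (2018), Proposition 5, obtained merging at rate $n^{-1/8}(\log n)^{2/3}$ for a Dirichlet process prior, under conditions on tails and on moment generating functions. Her argument bounds the two estimation errors, extending work of Gao and van der Vaart (2016), and then applies the triangle inequality. More is now known about the separate errors. The minimax rate under moment conditions is $n^{-1/5}$, see Dedecker \emph{et al}. (2015). Rousseau and Scricciolo (2024) reached it, up to a logarithmic factor, with a Dirichlet mixture of normals as a prior on the mixing density. Xiong \emph{et al}. (2026) proved the bound $n^{-3/16}\log^{1/2}n$ for the MLE over a compact interval. Favaro and Fortini (2024) gave an upper bound on the rate at which a recursive estimator merges with a posterior mean. We know of no published lower bound on the rate of merging in this model. A minimax lower bound does not supply one, since two estimators can make the same error.

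In this note, we show that a posterior mean and the MLE cannot make the same error. We define a deterministic sequence $\rho_n=\rho_n(G_0)$ and prove that there are universal constants $c,C>0$ such that, if $G_0$ has a finite fifth moment and $n$ is large,
\begin{equation}\label{eq:summary}
E\,W_1(\GM,G_0)\le C\rho_n
\qquad\text{and}\qquad
\inf_{\Pi}P_0^n\big(W_1(\GB,\GM)\ge c\rho_n\big)\ge c.
\end{equation}
The infimum is over all priors that do not depend on the data. It follows that the triangle inequality can be reversed in expectation, up to a universal factor. It also follows that no prior gives merging faster than $n^{-1/3}$ at any such $G_0$, or faster than $n^{-1/5}$ if $G_0$ has an absolutely continuous component.

Two lines of earlier work lie behind the proofs. The first is the fact that estimators taking values on the boundary of a restricted parameter space, such as the MLE of a non-negative normal mean, typically fail to be Bayes rules, see Sacks (1963) and Charras and van Eeden (1991). Our lower bound is a quantitative, infinite-dimensional version of this fact. The second is the analysis of convex function estimators through their knots, as in Groeneboom \emph{et al}. (2001) and D\"umbgen \emph{et al}. (2007). We adapt it to Laplace mixtures with an arbitrary mixing distribution.

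\medskip
\noindent\emph{Organization}. The sequence $\rho_n$ and the upper bound for the MLE are presented in Sect.~\ref{sec:ML}. The lower bound on merging and its consequences are in Sect.~\ref{sec:merge}. The Dirichlet process prior is considered in Sect.~\ref{sec:DP}, and the scope of the results is discussed in Sect.~\ref{sec:final}. The lemmas and the proofs of the propositions are in Appendices A--D.

\medskip
\noindent\emph{Notation}.
\begin{itemize}
\item[--] The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, unless another dependence is stated. We write $B(x,r):=[x-r,x+r]$, and $|I|$ for the length of an interval $I$. Second derivatives are taken in the sense of distributions.
\item[--] A probability measure and its distribution function share one symbol, so that $W_1(G,G')=\int|G(t)-G'(t)|\,\dd t\in[0,+\infty]$. We put $\mathscr G_M:=\{G\in\mathscr G:\int|y|^5\,\dd G(y)\le M\}$.
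\item[--] The law with density $p_0$ is $P_0$, the empirical measure of the sample is $\Pn$, and $E$ and $\OP$ refer to $P_0^n$. The mixtures corresponding to $\GM$ and $\GB$ are $\hat p_n$ and $\hat p_n^{\Pi}$.
\end{itemize}

\section{Rates of convergence for ML deconvolution at a given mixing distribution}\label{sec:ML}

In this section, we introduce the rate $\rho_n$. To motivate it, spread a mass $m$ located near $x$ over an interval of length $r$, keeping its centre. This changes the mixture density by about $mr$ on that interval. The change can be detected once $nm^2r^3$ exceeds $p_0(x)$.

\begin{definition}
For a real number $N\ge1$, the \emph{resolution} of $G_0$ at $x$ is
\[
r_N(x):=\inf\big\{r\in(0,1]:\ Nr^3\,G_0(B(x,r))^2\ge p_0(x)\big\},
\]
with $\inf\emptyset:=1$. The \emph{mean resolution} is $\rho_N:=\int r_N\,\dd G_0$.
\end{definition}

The resolution is similar in spirit to the local benchmarks for convex functions of Cai and Low (2015). Its mean behaves as follows.

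\begin{proposition}\label{prop:rho}
Let $G_0$ have a finite fifth moment. Then $\rho_n\ge(6n)^{-1/3}$ for all $n$. Moreover:
\begin{itemize}
\item[$(a)$] If $g_0$ is the density of the absolutely continuous part of $G_0$, then
\[
n^{1/5}\rho_n\to4^{-1/5}\int g_0(x)^{3/5}p_0(x)^{1/5}\,\dd x<+\infty.
\]
\item[$(b)$] If $G_0=\sum_jw_j\delta_{y_j}$ with distinct $y_j$, then $n^{1/3}\rho_n\to\sum_j\{w_jp_0(y_j)\}^{1/3}\in(0,+\infty]$. If $G_0$ is not purely atomic, then $n^{1/3}\rho_n\to+\infty$.
\item[$(c)$] Let $0\le d\le1$. If $G_0$ has compact support and $G_0(B(x,r))\asymp r^d$ for all $x$ in the support and $0<r\le1$, then $\rho_n\asymp n^{-1/(3+2d)}$. Here the constants may depend on $G_0$.
\end{itemize}
\end{proposition}

The natural measure on a self-similar Cantor set of dimension $d\in(0,1)$ satisfies the hypothesis of $(c)$. Hence every exponent between $1/5$ and $1/3$ occurs. Proposition \ref{prop:rho} is proved in Appendix A and the next result in Appendix B.

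\begin{proposition}\label{prop:upper}
There is a universal constant $C$ such that, for every $M>0$, all $n\ge n_0(M)$ and all $G_0\in\mathscr G_M$,
\[
E\,W_1(\GM,G_0)\le C\rho_n.
\]
\end{proposition}

\begin{remark}
The MLE is taken over all distributions on the line, and no condition is placed on its moment generating function. The fifth moment assumption is implied by the exponential tail conditions of Scricciolo (2018).
\end{remark}

\section{Lower bound on the rate of merging of Bayes and ML}\label{sec:merge}

In this section, we state the main result and derive its consequences. The proof is in Appendix C.

\begin{proposition}\label{prop:lower}
There is a universal constant $c>0$ such that, for every $M>0$, all $n\ge n_0(M)$, all $G_0\in\mathscr G_M$ and every prior $\Pi$ on $\mathscr G$,
\[
P_0^n\big(W_1(\GB,\GM)\ge c\rho_n\big)\ge c.
\]
\end{proposition}

Neither $c$ nor $n_0$ depends on $\Pi$, so the prior may be chosen with knowledge of $n$ and $G_0$.

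\begin{corollary}\label{cor:risk}
For all $n\ge n_0(M)$ and $G_0\in\mathscr G_M$,
\begin{equation}\label{eq:exact}
\inf_\Pi E\,W_1(\GB,\GM)\asymp E\,W_1(\GM,G_0)\asymp\rho_n
\end{equation}
and, for every prior $\Pi$,
\begin{equation}\label{eq:reverse}
E\,W_1(\GB,\GM)\asymp E\,W_1(\GB,G_0)+E\,W_1(\GM,G_0).
\end{equation}
\end{corollary}

\begin{proof}
The prior concentrated at $G_0$ has posterior mean $G_0$. Propositions \ref{prop:upper} and \ref{prop:lower} therefore give
\[
c^2\rho_n\le\inf_\Pi E\,W_1(\GB,\GM)\le E\,W_1(\GM,G_0)\le C\rho_n,
\]
which is \eqref{eq:exact}. By the triangle inequality, the right-hand side of \eqref{eq:reverse} is at least the left-hand side, and at most
\[
E\,W_1(\GB,\GM)+2C\rho_n\le(1+2C/c^2)\,E\,W_1(\GB,\GM).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:iff}
Let $G_0$ have a finite fifth moment, let $(\Pi_n)$ be any sequence of priors and let $k_n>0$. The following statements are equivalent:
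\begin{itemize}
\item[$(a)$] $W_1(\hat G_n^{\Pi_n},\GM)=\OP(k_n)$;
\item[$(b)$] $W_1(\hat G_n^{\Pi_n},G_0)=\OP(k_n)$ and $W_1(\GM,G_0)=\OP(k_n)$.
\end{itemize}
Either one implies $\rho_n=O(k_n)$. In particular, either one implies $\liminf_nn^{1/3}k_n>0$, and also $\liminf_nn^{1/5}k_n>0$ if $G_0$ has a non-zero absolutely continuous part.
\end{corollary}

\begin{proof}
The triangle inequality shows that $(b)$ implies $(a)$. Under $(a)$, there is a $T$ such that $P_0^n(W_1(\hat G_n^{\Pi_n},\GM)>Tk_n)<c$ for large $n$. Proposition \ref{prop:lower} then forces $c\rho_n\le Tk_n$. Proposition \ref{prop:upper} gives $W_1(\GM,G_0)=\OP(k_n)$, and the other half of $(b)$ follows from the triangle inequality. The last assertion follows from Proposition \ref{prop:rho}.
\end{proof}

\begin{remark}
The proof of Proposition \ref{prop:lower} works in a window around a point $x$, of length proportional to $r_n(x)$. We displace the observations in the window in two opposite ways, obtaining two further samples whose laws are contiguous to $P_0^n$. One of them has too few points near $x$, and its MLE gives mass exactly zero to a neighbourhood of $x$. The log-likelihood is nearly linear in the displacement, uniformly over $G\in\mathscr G$. Consequently, as long as a posterior mean stays close to the MLE, its mass near $x$ for the original sample is at most a constant times the geometric mean of its masses for the two displaced samples. It is therefore almost zero, and so is the mass of the MLE for the original sample. This cannot happen in most windows, because the MLE must put its mass somewhere.
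\end{remark}

\section{Merging for Dirichlet-Laplace mixtures at finitely supported mixing distributions}\label{sec:DP}

In this section, we show that the exponent $1/3$ in Corollary \ref{cor:iff} is attained by the prior of Scricciolo (2018), which does not depend on $G_0$. The proof is in Appendix D.

\begin{proposition}\label{prop:DP}
Let $G_0$ have finite support. Let $\Pi$ be a Dirichlet process whose base measure $\alpha$ has density proportional to $\exp(-b|y|^\kappa)$, with $b>0$ and $0<\kappa\le1$. Then
\[
W_1(\GB,\GM)=\OP(n^{-1/3}\log^{1/3}n),
\]
and $n^{1/3}W_1(\GB,\GM)$ does not tend to zero in probability.
\end{proposition}

\section{Final remarks}\label{sec:final}

For mixing distributions with a finite fifth moment, we have shown that merging in $W_1$ is equivalent to the joint convergence of the two estimators. A merging rate can therefore be improved only by improving the separate rates, and never beyond $\rho_n(G_0)$.

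The result concerns posterior means. It does not cover posterior modes, and it is false for data-dependent priors, as the prior concentrated at $\GM$ shows. The event in Proposition \ref{prop:lower} has probability bounded away from zero. This suffices for both corollaries, but we have not shown that the probability can be taken close to one. We do not know whether the logarithm in Proposition \ref{prop:DP} is needed. Finally, the proofs use the differential equation $p_G-p_G''=G$, so other error distributions would require a substitute for Appendix B.

\section*{Appendix A: Auxiliary results}

In this section, we collect facts about Laplace mixtures, the resolution and the empirical measure. For all $G,G'\in\mathscr G$,
\begin{gather}
|(\log p_G)'|\le1,\qquad p_G-p_G''=G,\qquad G(B(x,1))\le6p_G(x),\label{eq:basic}\\
\|p_G-p_{G'}\|_\infty\le\tfrac12W_1(G,G'),\qquad\|p_G-p_{G'}\|_1\le W_1(G,G').\label{eq:lip}
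\end{gather}
The first line follows from $|f'|=f$, $f-f''=\delta_0$ and $f\ge1/6$ on $[-1,1]$. The second holds because $p_G-p_{G'}$ is the convolution of $f'$ with the difference of the distribution functions. We use the consequence $p_G(t)\le e^{|t-x|}p_G(x)$ without further mention. By the maximum principle, a continuous function with $v''\ge v$ on $(t_1,t_2)$ satisfies
\begin{equation}\label{eq:three}
v(t)\sinh(t_2-t_1)\le v(t_1)\sinh(t_2-t)+v(t_2)\sinh(t-t_1),\qquad t_1\le t\le t_2.
\end{equation}
For $G_0\in\mathscr G_M$, the Cauchy--Schwarz inequality shows that $\int(1+|x|)p_0(x)^{1/2}\,\dd x$ is bounded by a constant depending only on $M$.

The mass that corresponds to the resolution is
\[
m_N(x):=\Big(\frac{p_0(x)}{Nr_N(x)^3}\Big)^{1/2}.
\]

\begin{lemma}\label{lem:res}
Write $r=r_N$ and $m=m_N$.
\begin{itemize}
\item[$(a)$] $G_0(B(x,s))\le m(x)$ for $s<r(x)$. If $r(x)<1$, then $m(x)\le G_0(B(x,r(x)))\le6p_0(x)$.
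\item[$(b)$] The function $r$ is $2$-Lipschitz, non-increasing in $N$, and at least $(6N)^{-1/3}$.
\item[$(c)$] $\int m(x)\,\dd x\lesssim\rho_N+N^{-1/2}\int p_0(x)^{1/2}\,\dd x$.
\end{itemize}
\end{lemma}

\begin{proof}
Part $(a)$ follows from the definition, the monotonicity and right-continuity of $s\mapsto G_0(B(x,s))$, and \eqref{eq:basic}.

In $(b)$, monotonicity in $N$ is clear, and the lower bound follows from $G_0(B(x,1))^2\le6p_0(x)$. For the Lipschitz property, let $h=|x'-x|$ and $s=r(x)+2h$. We must show $r(x')\le s$, and may assume $s<1$. Then $B(x',s)\supseteq B(x,r(x))$ and $s^3/r(x)^3\ge(1+2h)^3\ge e^h\ge p_0(x')/p_0(x)$, so $s$ belongs to the set defining $r(x')$.

For $(c)$, the points with $r(x)=1$ contribute the second term. Let $r(x)<1$. Starting from $x_0=x$, choose $x_{j+1}\in B(x_j,r(x_j))$ with $r(x_{j+1})<r(x_j)/2$ for as long as this is possible. By $(b)$, the process stops at some point $z$. Then $r\ge r(z)/2$ on $B(z,r(z))$, and this interval lies in $B(x,2r(x))$. By $(a)$,
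\[
\int_{B(x,2r(x))}r^{3/2}\,\dd G_0\gtrsim r(z)^{3/2}m(z)=\Big(\frac{p_0(z)}N\Big)^{1/2}\gtrsim r(x)^{3/2}m(x).
\]
For $y\in B(x,2r(x))$ we have $r(y)+|x-y|\le7r(x)$. Hence
\[
m(x)\lesssim\int\Big(\frac{r(y)}{r(y)+|x-y|}\Big)^{3/2}\dd G_0(y),
\]
and the integral of the right-hand side over $x\in\R$ is $4\rho_N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rho}]
The lower bound follows from Lemma \ref{lem:res}$(b)$.

$(a)$ For $G_0$-almost every $x$, the ratio $G_0(B(x,s))/(2s)$ has a limit $g(x)\in(0,+\infty]$ as $s\downarrow0$. The limit is $g_0(x)$ almost everywhere for the absolutely continuous part, and $+\infty$ almost everywhere for the singular part. At such points, $n^{1/5}r_n(x)\to\{p_0(x)/(4g(x)^2)\}^{1/5}$. It remains to check uniform integrability. With $s=n^{-1/5}$, the definition gives
\[
\Big(\frac{r_n(x)}s\Big)^{3/2}\le1+\frac{s\,p_0(x)^{1/2}}{G_0(B(x,s))}.
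\]
Partition $\R$ into intervals $I$ of length $s$. Since $G_0(B(x,s))\ge G_0(I)$ for $x\in I$, the $G_0$-integral of the last term is at most $\sum_Is\sup_Ip_0^{1/2}\lesssim\int p_0^{1/2}$. Thus $n^{1/5}r_n$ is bounded in $L^{3/2}(G_0)$.

$(b)$ On the support of $G_0$ we have $r_n(x)\to0$. Hence $n^{1/3}r_n(x)$ tends to $\{p_0(x)/G_0(\{x\})^2\}^{1/3}\in(0,+\infty]$, and it never exceeds this value. Fatou's lemma gives the assertion.

$(c)$ Here $p_0$ is bounded away from zero on the support, so $r_n(x)\asymp n^{-1/(3+2d)}$ uniformly on the support.
\end{proof}

For a finite signed measure $\nu$ and an interval $I$, let $\omega_\nu(I)$ be the supremum of $|\nu(I')|$ over the intervals $I'\subseteq I$. If $I$ is bounded and $\varphi$ is absolutely continuous, integration by parts gives
\begin{equation}\label{eq:parts}
\Big|\int_I\varphi\,\dd\nu\Big|\le\Big(\sup_I|\varphi|+\int_I|\varphi'|\Big)\,\omega_\nu(I).
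\end{equation}
For $x\in\R$ and $0<r\le1$, define the seminorm
\[
\|\nu\|_{x,r}:=\max\bigg\{\sup_{r\le s\le3}\frac{\omega_\nu(B(x,s))}s,\ \ \sup_{t\in\R}\,e^{-|t-x|/4}\Big(\frac{p_0(x)}{p_0(t)}\Big)^{1/2}\omega_\nu(B(t,1))\bigg\}.
\]

\begin{lemma}\label{lem:emp}
Let $\nu=\Pn-P$, where $\Pn$ is the empirical measure of $n$ independent draws from a law $P$ with density at most $2p_0$. Then, with expectations under $P^n$,
\[
E\,\omega_\nu(I)^2\lesssim\frac{P_0(I)}n,\qquad E\,\|\nu\|_{x,r}^2\lesssim\frac{p_0(x)}{nr}.
\]
\end{lemma}

\begin{proof}
For the first bound, condition on the number of observations in $I$, apply the Dvoretzky--Kiefer--Wolfowitz inequality to these observations, and add the variance of $\Pn(I)$. For the second, bound the two suprema by sums, over the radii $s=2^jr$ and over the centres $t=x+k$, $k\in\mathbb Z$, with enlarged intervals. By Minkowski's inequality, the $L^2$-norm of $\|\nu\|_{x,r}$ is at most a multiple of
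\[
\sum_{j\ge0}\Big(\frac{p_0(x)}{n2^jr}\Big)^{1/2}+\sum_{k\in\mathbb Z}e^{-|k|/4}\Big(\frac{p_0(x)}n\Big)^{1/2}.\qedhere
\]
\end{proof}

\section*{Appendix B: Local estimates for the MLE}

In this section, we prove Proposition \ref{prop:upper}. The two lemmas are deterministic and hold for every sample and every $G_0$. In Appendix C they will be applied to a sample that is not drawn from $P_0$.

A maximizer of $L$ exists, since one may restrict to distributions on the range of the data. We recall its characterization, see Lindsay (1995). Put
\[
H(y):=1-\int\frac{f(t-y)}{\hat p_n(t)}\,\dd\Pn(t).
\]
Differentiating the log-likelihood in the direction of $\delta_y$ gives $H(y)\ge0$. Since $\int H\,\dd\GM=0$, the function $H$ vanishes on the support of $\GM$. It is strictly concave away from the observations, so the support consists of observations, cf. Xiong \emph{et al}. (2026). The fitted values $\hat p_n(X_i)$ are unique and the kernel $f(x-y)$ is strictly positive definite, so $\GM$ is unique. We call its support points \emph{knots}.

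\begin{lemma}\label{lem:knots}
$(a)$ Let $\tau$ be a knot and $0<s\le1$. If a probability measure $P$ has density $p\le\hat p_n$ on $[\tau,\tau+s]$, then
\[
\int_\tau^{\tau+s/2}(\hat p_n-p)\le4\,\omega_{\Pn-P}([\tau,\tau+s]).
\]
The mirror statement holds to the left of $\tau$.

$(b)$ If $a<y<b$ and each of $a,b$ is a knot or is infinite, then
\[
\int_{(a,b)}\frac{e^{-|t-y|}}{\hat p_n(t)}\,\dd\Pn(t)\le\int_a^be^{-|t-y|}\,\dd t.
\]
\end{lemma}

\begin{proof}
We have $H''-H=\sigma$, where $\dd\sigma:=\dd\Pn/\hat p_n-\dd t$. At a knot, $H(\tau)=0$ and $H'(\tau-)\le0\le H'(\tau+)$.

$(a)$ By variation of constants,
\[
\int_{[\tau,\tau+s]}\sinh(\tau+s-t)\,\dd\sigma(t)=H(\tau+s)-H'(\tau-)\sinh s\ge0.
\]
Let $k(t):=\sinh(\tau+s-t)/\hat p_n(t)$. By \eqref{eq:basic}, $k$ decreases to zero on $[\tau,\tau+s]$. On the first half of this interval, $k(t)/k(\tau)\ge e^{-1/2}/(2\cosh\frac12)\ge\frac14$. The last display gives
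\[
\int_\tau^{\tau+s}k\,(\hat p_n-p)\le\int_{[\tau,\tau+s]}k\,\dd(\Pn-P)\le k(\tau)\,\omega_{\Pn-P}([\tau,\tau+s]),
\]
where the second inequality holds because the level sets of $k$ are intervals.

$(b)$ Two integrations by parts give
\[
\int_{(a,b)}e^{-|t-y|}\,\dd\sigma(t)=e^{y-b}H'(b-)-e^{a-y}H'(a+)-2H(y)\le0.
\]
An infinite endpoint contributes nothing, since $H$ and $H'$ are bounded.
\end{proof}

\begin{lemma}\label{lem:local}
Let $x\in\R$ and $0<r\le1$. Put $u:=p_0-\hat p_n$, $\eta:=\|\Pn-P_0\|_{x,r}$ and $\Gamma:=G_0(B(x,2r))$. Then
\begin{align}
\sup_{B(x,r)}|u|&\lesssim\eta+r\Gamma,\label{eq:sup}\\
\GM(B(x,r/2))&\lesssim\eta/r+\Gamma,\label{eq:mass}\\
|\GM(x)-G_0(x)|&\lesssim\eta/r+G_0(B(x,r))+\int_{|t|\ge|x|-1}|u(t)|\,\dd t.\label{eq:cdf}
\end{align}
\end{lemma}

\begin{proof}
Write $\nu=\Pn-P_0$ and $\omega=\omega_\nu$. By the definition of $\eta$,
\begin{align}
\omega(I)&\lesssim\eta|I|&&\text{if $I$ meets $B(x,2r)$ and $r/12\le|I|\le1$},\label{eq:near}\\
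\omega(B(t,1))&\le\eta\,e^{|t-x|/4}\{p_0(t)/p_0(x)\}^{1/2}&&\text{for all $t$}.\label{eq:far}
\end{align}
By \eqref{eq:basic}, $u''=u+\GM-G_0$. In particular, $u''\le u$ away from the knots. The main step is to prove that
\begin{equation}\label{eq:claim}
\mu:=\min_J|u|\lesssim\eta\quad\text{for every closed interval $J\subseteq B(x,2r)$ of length $r/4$.}
\end{equation}
We may assume $\mu>0$, so that $u$ has constant sign on $J$.

\medskip
\noindent$\bullet$ \emph{The case $u<0$ on $J$.}
Let $z$ be the midpoint of $J$ and $v(t):=-u(t)-\frac\mu2\cosh(t-z)$. Let $I$ be the component of $\{v>0\}$ containing $J$. It is bounded, and $v$ vanishes at its endpoints. If $I$ contained no knot, then $v''\ge v>0$ on $I$, which is impossible. So $I$ contains a knot $\tau$, and by symmetry we may assume $\tau\le z$. Put $s:=\min\{1,z+r/8-\tau\}$. Then $s\ge r/8$ and $[\tau,\tau+s]\subseteq I$. By Lemma \ref{lem:knots}$(a)$,
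\[
\mu\int_\tau^{\tau+s/2}\cosh(t-z)\,\dd t\le8\,\omega([\tau,\tau+s]).
\]
If $s<1$, then $[\tau,\tau+s]$ meets $J$, and \eqref{eq:near} gives $\mu s\lesssim\eta s$. If $s=1$, then \eqref{eq:far} gives $\mu e^{|\tau-x|}\lesssim\eta e^{3|\tau-x|/4}$. In both cases $\mu\lesssim\eta$.

\medskip
\noindent$\bullet$ \emph{The case $u>0$ on $J$.}
If $J$ contains two knots at distance at least $r/12$, call them $a<b$. Otherwise, $J$ contains an open interval of length $r/12$ without knots, and we let $(a,b)$ be the maximal knot-free open interval containing it. Fix $y\in J\cap(a,b)$ and put $l:=\min\{1,b-a\}$.

Let $w:=\min\{2,p_0/\hat p_n\}$. Since $1/\hat p_n\ge w/p_0$, Lemma \ref{lem:knots}$(b)$ yields
\begin{equation}\label{eq:signed}
\int_a^be^{-|t-y|}(w-1)\,\dd t\le-\int_{(a,b)}e^{-|t-y|}\frac w{p_0}\,\dd\nu\lesssim\frac{\eta l}{p_0(x)}.
\end{equation}
For the last inequality, note that the logarithm of the integrand is $4$-Lipschitz and apply \eqref{eq:parts}. If $b-a\le1$, use \eqref{eq:near}. If $b-a>1$, split $(a,b)$ at the points $y+k$, $k\in\mathbb Z$. By \eqref{eq:far}, the $k$th piece contributes at most a multiple of
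\[
\eta\,e^{-3|k|/4}\{p_0(x)p_0(y+k)\}^{-1/2}\lesssim\eta\,e^{-|k|/4}/p_0(x).
\]

Next we show that the negative part $u_-$ of $u$ satisfies
\begin{equation}\label{eq:negative}
\int_a^be^{-|t-y|}\frac{u_-}{p_0}\,\dd t\lesssim\frac{\eta l}{p_0(x)}.
\end{equation}
Only a knot-free $(a,b)$ needs attention, and by symmetry we consider only $(a,y)$. There $v:=-u$ satisfies $v''\ge v$. Thus $v$ is convex where it is positive, and it cannot tend to zero at both ends of a component of $\{v>0\}$. Since $v(y)<0$ and $v(-\infty)=0$, the set $\{v>0\}\cap(a,y)$ is either empty or an interval $(a,a')$, with $a$ a knot and $v(a')=0$. On $(a,a')$ the function $e^{-t}(v'+v)$ is non-decreasing and has a non-positive limit at $a'$. Hence $e^tv(t)$ is non-increasing. With $s:=\min\{1,a'-a\}$, Lemma \ref{lem:knots}$(a)$ gives
\[
\int_a^{a'}e^{t-a}v\,\dd t\le\frac{2(a'-a)}s\int_a^{a+s/2}e^{t-a}v\,\dd t\lesssim(1+y-a)\,\omega([a,a+s]).
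\]
Also, $p_0(t)\ge\{p_0(a)p_0(y)\}^{1/2}e^{-(y-a)/2}$ on $[a,y]$. Therefore
\[
\int_a^{a'}e^{t-y}\frac v{p_0}\,\dd t\lesssim(1+y-a)\,e^{-(y-a)/2}\,\frac{\omega([a,a+s])}{\{p_0(a)p_0(y)\}^{1/2}}.
\]
Now \eqref{eq:negative} follows from \eqref{eq:near} applied to $[a,b]$ if $b-a\le1$, and from \eqref{eq:far} otherwise.

Where $u\ge0$ we have $u/p_0\le w-1$, and where $u<0$ we have $1-w\le u_-/p_0$. Let $I$ be an interval of length $l$ between $a$ and $b$ that contains $y$. Then \eqref{eq:signed} and \eqref{eq:negative} give $\int_I|u|\lesssim\eta l$. If $a$ and $b$ are two knots in $J$, this proves \eqref{eq:claim}. In the knot-free case, the longer of the two parts into which $y$ divides $I$ has length at least $l/2$. Its first and last thirds each contain a point where $|u|\lesssim\eta$. Applying \eqref{eq:three} to $-u$ at $y$ and these two points gives $u(y)\lesssim\eta$. This proves \eqref{eq:claim}.

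\medskip
\noindent$\bullet$ \emph{Derivation of the three bounds.}
Move all the $G_0$-mass of $B(x,2r)$ to the point $x+2r$, and call the resulting mixture $p^\circ$. By \eqref{eq:lip}, $\|p^\circ-p_0\|_\infty\le2r\Gamma$. The function $v:=p^\circ-\hat p_n$ satisfies $v''\ge v$ in the interior of $B(x,2r)$. By \eqref{eq:claim}, $|v|\lesssim\eta+r\Gamma$ at some points
\[
t_1\in[x-2r,x-\tfrac74r],\qquad t_2\in[x+r,x+\tfrac54r],\qquad t_3\in[x+\tfrac74r,x+2r].
\]
For $t\in B(x,r)$, inequality \eqref{eq:three} at $t_1,t,t_2$ bounds $v(t)$ from above, and at $t,t_2,t_3$ it bounds $v(t)$ from below. This gives \eqref{eq:sup}. Then \eqref{eq:mass} follows from the identity
\[
\int_{B(x,r)}\sinh(r-|y-x|)\,\dd(G_0-\GM)(y)=2\cosh(r)\,u(x)-u(x-r)-u(x+r).
\]
Finally, $u'(t)=\GM(t)-G_0(t)+\int_{-\infty}^tu$ almost everywhere. Since $\int u=0$, for $t\in B(x,1)$ the last term is bounded in absolute value by the integral in \eqref{eq:cdf}. By \eqref{eq:claim}, the average of $u'$ between a suitable point of $[x,x+r/4]$ and a suitable point of $[x+3r/4,x+r]$ is at most a multiple of $\eta/r$. Between these points, $\GM(t)-G_0(t)\ge\GM(x)-G_0(x+r)$. This bounds $\GM(x)-G_0(x)$ from above as in \eqref{eq:cdf}. The same argument on $[x-r,x]$ bounds it from below.
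\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
We prove a slightly stronger statement. There is a universal $C_0$ such that, for each fixed $K\ge1$,
\begin{equation}\label{eq:upperK}
E\,W_1(\GM,G_0)\le C_0K^{-1/5}\rho_{n/K}+O(n^{-2/5}),
\end{equation}
uniformly over $G_0\in\mathscr G_M$. Since $\rho_n\ge(6n)^{-1/3}$, the proposition is the case $K=1$.

By \eqref{eq:sup} with radius $n^{-1/5}$ and Lemma \ref{lem:emp},
\[
E|u(x)|\lesssim n^{-2/5}p_0(x)^{1/2}+n^{-1/5}G_0(B(x,2n^{-1/5})).
\]
The integral over $x$ of the last term in \eqref{eq:cdf} is $2\int(1+|t|)|u(t)|\,\dd t$, so its expectation is $O(n^{-2/5})$.

Now put $N=n/K$ and $h=K^{-1/5}/4$, and apply \eqref{eq:cdf} at each $x$ with radius $hr_N(x)$. If $|x-y|\le hr_N(x)$, then $r_N(x)\le2r_N(y)$ by Lemma \ref{lem:res}$(b)$. Hence
\[
\int G_0(B(x,hr_N(x)))\,\dd x\le4h\rho_N.
\]
By Lemma \ref{lem:emp}, the first term in \eqref{eq:cdf} has expectation at most a multiple of $h^{-3/2}K^{-1/2}m_N(x)=8K^{-1/5}m_N(x)$. Lemma \ref{lem:res}$(c)$ now gives \eqref{eq:upperK}.
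\end{proof}

\section*{Appendix C: Lower bound for arbitrary priors}

In this section, we prove Proposition \ref{prop:lower}. Fix a universal $K\ge1$ with $C_0K^{-1/5}\le1/8$, and write
\[
r:=r_{n/K},\qquad m:=m_{n/K},\qquad\rho:=\rho_{n/K}\ge\rho_n.
\]
For $n\ge n_0(M)$, inequality \eqref{eq:upperK} gives $E\,W_1(\GM,G_0)\le\rho/4$. Since $r$ is $2$-Lipschitz, it follows that
\begin{equation}\label{eq:somewhere}
E\int r\,\dd\GM\ge\rho/2.
\end{equation}
Let $\delta\in(0,1/16]$ be a universal constant, to be chosen below, and put $\ell(x):=\delta r(x)$. Define
\begin{align*}
T_x(G)&:=\int\Big(1-\frac{4|y-x|}{\ell(x)}\Big)_+\dd G(y),\\
\Delta_x&:=\frac1{\ell(x)}\int_{B(x,2\ell(x))}|\GB(t)-\GM(t)|\,\dd t+|\hat p_n^\Pi(x)-\hat p_n(x)|.
\end{align*}
Thus $T_x$ measures the mass near $x$, and $\Delta_x$ measures the local discrepancy between the two estimators. Integrating a triangular and a trapezoidal function by parts, we get
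\begin{equation}\label{eq:transfer}
|T_x(\GB)-T_x(\GM)|\le4\Delta_x,\qquad\GB(B(x,\ell(x)))\le\GM(B(x,2\ell(x)))+\Delta_x.
\end{equation}
Apply Lemma \ref{lem:local} with radius $r(x)/4$, for which $\Gamma\le m(x)$ by Lemma \ref{lem:res}$(a)$. Together with Lemma \ref{lem:emp}, it gives
\begin{equation}\label{eq:moments}
E\,\GM(B(x,2\ell(x)))^2\lesssim m(x)^2,\qquad E\,|\hat p_n(x)-p_0(x)|^2\lesssim m(x)^2r(x)^2.
\end{equation}

The next lemma says that the MLE has little mass wherever a posterior mean follows it closely.

\begin{lemma}\label{lem:key}
The constant $\delta$ can be chosen so that the following holds. For every $\gamma\in(0,1)$ there are $\varepsilon>0$ and $n_1$, depending only on $\gamma$, such that, for all $n\ge n_1$, all $G_0$, all $\Pi$ and all $x$ with $r(x)\le n^{-1/10}$,
\[
P_0^n\big(\Delta_x>\varepsilon m(x)\big)\le\varepsilon\quad\Longrightarrow\quad P_0^n\big(T_x(\GM)>\gamma m(x)\big)\le\gamma.
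\]
\end{lemma}

\begin{proof}
We drop the argument $x$ from $r$, $m$, $\ell$, $T$ and $\Delta$, and put $p:=p_0(x)$ and $I:=B(x,\ell)$. By the definition of $m$ and Lemma \ref{lem:res}$(a)$,
\begin{equation}\label{eq:scales}
nm^2r^3=Kp,\qquad m\le6p.
\end{equation}
We shall choose $\delta$, then two large constants $A$ and $\Lambda$, then $\varepsilon$, and finally $n_1$.

\medskip
\noindent$\bullet$ \emph{Three coupled samples.}
Fix a bounded function $\psi$ that vanishes outside $[-1,1]$, equals $1$ on $[-\frac12,\frac12]$, and satisfies $\int t^j\psi(t)\,\dd t=0$ for $j=0,\ldots,4$. A suitable polynomial on $\{\frac12<|t|\le1\}$ achieves the last condition. With $\beta:=Amr$, let $P_\theta$ have density
\[
p_\theta(t):=p_0(t)+\theta\beta\,\psi\Big(\frac{t-x}\ell\Big),\qquad\theta\in\{-1,0,1\}.
\]
Since $\beta/p\le6An^{-1/10}$, we have $p_0/2\le p_\theta\le2p_0$ for large $n$. By \eqref{eq:scales}, $\int(p_\theta-p_0)^2/p_0\lesssim\beta^2\ell/p\lesssim A^2/n$. The Cauchy--Schwarz inequality then gives, for every set $\mathcal E$ of samples and a universal $C_1$,
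\begin{equation}\label{eq:contig}
P_\theta^n(\mathcal E)\le e^{C_1A^2}P_0^n(\mathcal E)^{1/2}.
\end{equation}
Let $\Phi_\theta$ be the increasing map that carries $P_0$ to $P_\theta$. It is the identity outside $I$. The two distribution functions differ by at most a multiple of $\beta\ell$, and $\Phi_\theta'=p_0/(p_\theta\circ\Phi_\theta)$ almost everywhere. Hence
\begin{equation}\label{eq:map}
|\Phi_\theta(t)-t|\lesssim\beta\ell/p,\qquad|\Phi_\theta'(t)-1|\lesssim\beta/p.
\end{equation}
The sample $(\Phi_\theta(X_i))_{i\le n}$ has law $P_\theta^n$. Denote its empirical measure, likelihood, MLE and Bayes estimator by $\Pn^\theta$, $L_\theta$, $\hat G_\theta$ and $\bar G_\theta$. Denote the mixtures corresponding to the last two by $\hat p_\theta$ and $\bar p_\theta$. The value $\theta=0$ gives the original sample.

\medskip
\noindent$\bullet$ \emph{The MLE has a gap when $\theta=-1$.}
Let $\zeta:=\|\Pn^{-1}-P_{-1}\|_{x,r/4}$. By Lemma \ref{lem:emp} and \eqref{eq:scales}, $E\zeta\lesssim mr=\beta/A$. The measure $P_{-1}-P_0$ is carried by $I$ and has total variation at most a multiple of $\beta\ell$, so $\|P_{-1}-P_0\|_{x,r/4}\lesssim\delta\beta$. By \eqref{eq:sup} with radius $r/4$,
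\[
\sup_I|\hat p_{-1}-p_0|\le C_2(\zeta+\delta\beta+\beta/A),
\]
where $C_2$ is universal and does not depend on $\delta$ or $A$. Fix $\delta:=\min\{1/16,1/(4C_2)\}$ and let $A\ge\max\{1,8C_2\}$.

Suppose that $\zeta<\delta\beta/16$. Then the last display is at most $\beta/2$, so $\hat p_{-1}-p_{-1}\ge\beta/2$ on $B(x,\ell/2)$. If $\hat G_{-1}$ had a knot in $B(x,\ell/4)$, Lemma \ref{lem:knots}$(a)$ with $P=P_{-1}$ and $s=\ell/4$ would give
\[
\frac{\beta\ell}{16}\le4\,\omega_{\Pn^{-1}-P_{-1}}(B(x,r/4))\le r\zeta,
\]
a contradiction. By Markov's inequality, we can therefore fix $A$, depending only on $\gamma$, so that
\begin{equation}\label{eq:gap}
T(\hat G_{-1})=0\quad\text{with probability at least }1-\gamma/3.
\end{equation}

\medskip
\noindent$\bullet$ \emph{The log-likelihood is nearly linear in $\theta$.}
Let $G\in\mathscr G$ and $g:=\log p_G$. By \eqref{eq:basic}, $|g'|\le1$ and $g''\le1$, so the total variation of $g'$ on $I$ is at most $6$. The function $\xi:=g\circ\Phi_\theta-g$ vanishes outside $I$. By \eqref{eq:map},
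\[
\int|\xi'|\le\int_I|\Phi_\theta'-1|+\int_I|g'\circ\Phi_\theta-g'|\le\int_I|\Phi_\theta'-1|+12\sup_t|\Phi_\theta(t)-t|\lesssim\beta\ell/p.
\]
We have $\log\{L_\theta(G)/L_0(G)\}=n\int\xi\,\dd\Pn$ and $n\int\xi\,\dd P_0=\theta S(G)$, where
\[
S(G):=n\beta\int\psi\Big(\frac{t-x}\ell\Big)\log p_G(t)\,\dd t.
\]
By \eqref{eq:parts}, these two quantities differ by at most a multiple of $(n\beta\ell/p)\,\omega_{\Pn-P_0}(I)$. This bound does not depend on $G$. By Lemma \ref{lem:emp} and \eqref{eq:scales}, its expectation is at most a multiple of $Ar\le An^{-1/10}$. So, for large $n$, with probability at least $1-\gamma/3$,
\begin{equation}\label{eq:linear}
\Big|\log\frac{L_\theta(G)}{L_0(G)}-\theta S(G)\Big|\le1\qquad\text{for all $G\in\mathscr G$ and $\theta=\pm1$.}
\end{equation}

To bound $S(G)$, move all the $G$-mass of $I$ to $x+\ell$ and call the result $G^\circ$. On $I$, we have $|p_G-p_{G^\circ}|\le\ell G(I)$, and both densities are at least $e^{-3}p_G(x)$. Thus $|\log p_G-\log p_{G^\circ}|\lesssim\ell G(I)/p_G(x)$ there. Moreover, $p_{G^\circ}$ is a non-negative combination of $e^t$ and $e^{-t}$ on $I$. The derivative of its logarithm is therefore a translate of $\tanh$ or a constant, and the fifth derivative of its logarithm is universally bounded. Taylor's formula and the vanishing moments of $\psi$ give
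\begin{equation}\label{eq:S}
|S(G)|\lesssim n\beta\Big(\ell^2\frac{G(I)}{p_G(x)}+\ell^6\Big)\lesssim A\Big(\frac pm\,\frac{G(I)}{p_G(x)}+1\Big).
\end{equation}
The last step uses $nmr^3=Kp/m$ and $nmr^7=(Kpnr^{11})^{1/2}\le K^{1/2}$.

\medskip
\noindent$\bullet$ \emph{An inequality for the posterior mean.}
Assume $P_0^n(\Delta>\varepsilon m)\le\varepsilon$, where $\varepsilon\le1/24$. For $\Lambda\ge1$, consider the following conditions on a sample:
\begin{equation}\label{eq:good}
\Delta\le\varepsilon m,\qquad\GM(B(x,2\ell))\le\Lambda m,\qquad|\hat p_n(x)-p|\le p/4.
\end{equation}
By \eqref{eq:moments} and \eqref{eq:scales}, they fail with $P_0^n$-probability at most a multiple of $\varepsilon+\Lambda^{-2}+r^2$. By \eqref{eq:contig}, we can fix $\Lambda$, depending only on $\gamma$, so that all three samples satisfy \eqref{eq:good} with probability at least $1-\gamma/3$, for all small $\varepsilon$ and large $n$. We work on the intersection of this event with those in \eqref{eq:gap} and \eqref{eq:linear}. It has probability at least $1-\gamma$. On it, by \eqref{eq:transfer} and \eqref{eq:scales},
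\begin{equation}\label{eq:bars}
p/2\le\bar p_\theta(x)\le3p/2,\qquad T(\bar G_\theta)\le\bar G_\theta(I)\le2\Lambda m,\qquad T(\bar G_{-1})\le4\varepsilon m.
\end{equation}
Put
\[
U_\theta:=\int T(G)L_\theta(G)\,\Pi(\dd G),\qquad V_\theta:=\int p_G(x)L_\theta(G)\,\Pi(\dd G).
\]
Both $T(G)$ and $p_G(x)$ are linear in $G$, so $U_\theta/V_\theta=T(\bar G_\theta)/\bar p_\theta(x)$. By \eqref{eq:linear}, $L_0\le e\,(L_1L_{-1})^{1/2}$. Since $T\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:U}
U_0\le e\,(U_1U_{-1})^{1/2}.
\end{equation}
To compare the denominators, let $\Pi_\theta^*$ be the probability measure $V_\theta^{-1}p_G(x)L_\theta(G)\,\Pi(\dd G)$. The weight $p_G(x)$ cancels the denominator in \eqref{eq:S}, so that
\[
\int|S|\,\dd\Pi_\theta^*\lesssim A\Big(\frac pm\,\frac{\bar G_\theta(I)}{\bar p_\theta(x)}+1\Big)\lesssim A\Lambda.
\]
By Jensen's inequality and \eqref{eq:linear}, for $\theta=\pm1$ and a universal $C_3$,
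\begin{equation}\label{eq:V}
\frac{V_0}{V_\theta}=\int\frac{L_0}{L_\theta}\,\dd\Pi_\theta^*\ge\exp\Big(-1-\int|S|\,\dd\Pi_\theta^*\Big)\ge e^{-C_3A\Lambda}.
\end{equation}
Combining \eqref{eq:bars}, \eqref{eq:U} and \eqref{eq:V}, we obtain
\[
T(\bar G_0)\le3e^{1+C_3A\Lambda}\{T(\bar G_1)T(\bar G_{-1})\}^{1/2}\le3e^{1+C_3A\Lambda}(8\Lambda\varepsilon)^{1/2}m.
\]
By \eqref{eq:transfer}, $T(\GM)\le T(\bar G_0)+4\varepsilon m$. Since $A$ and $\Lambda$ are already fixed, this is at most $\gamma m$ when $\varepsilon$ is small enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
If $|x-y|\le\delta r(y)/16$, then $r(x)\ge r(y)/2$, and the integrand defining $T_x$ is at least $1/2$ at $y$. By Fubini's theorem and \eqref{eq:somewhere},
\begin{equation}\label{eq:total}
\int E\,T_x(\GM)\,\dd x\ge\frac\delta{16}\,E\int r\,\dd\GM\ge\frac{\delta\rho}{32}.
\end{equation}
For $\gamma\in(0,1)$, take $\varepsilon$ from Lemma \ref{lem:key} and define the deterministic set
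\[
D:=\big\{x:\ P_0^n(\Delta_x>\varepsilon m(x))>\varepsilon\big\}.
\]
By \eqref{eq:moments}, $E\,T_x(\GM)^2\lesssim m(x)^2$ for every $x$. If $x\notin D$ and $r(x)\le n^{-1/10}$, then Lemma \ref{lem:key} and the Cauchy--Schwarz inequality give $E\,T_x(\GM)\lesssim\gamma^{1/2}m(x)$. If $r(x)>n^{-1/10}$, then $m(x)\lesssim n^{-7/20}p_0(x)^{1/2}$. Using Lemma \ref{lem:res}$(c)$, we deduce from \eqref{eq:total} that
\[
\rho\lesssim\int_Dm(x)\,\dd x+\gamma^{1/2}\rho+n^{-7/20}\int p_0(x)^{1/2}\,\dd x.
\]
The last term is $o(\rho)$ uniformly over $\mathscr G_M$, because $\rho\ge(6n)^{-1/3}$. Fix $\gamma$ to be a small enough universal constant, so that $\varepsilon$ is universal as well. Then, for $n\ge n_0(M)$,
\[
Q:=\int_Dm(x)\,\dd x\gtrsim\rho.
\]
The random variable $\int_Dm(x)\mathbf 1\{\Delta_x>\varepsilon m(x)\}\,\dd x$ takes values in $[0,Q]$ and has mean at least $\varepsilon Q$. It is therefore at least $\varepsilon Q/2$ with probability at least $\varepsilon/2$. On that event,
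\[
\int\Delta_x\,\dd x\ge\varepsilon^2Q/2\gtrsim\rho\ge\rho_n.
\]
Finally, $|x-t|\le2\ell(x)$ implies $\ell(t)/2\le\ell(x)\le2\ell(t)$. Fubini's theorem and \eqref{eq:lip} give $\int\Delta_x\,\dd x\le17\,W_1(\GB,\GM)$, which completes the proof.
\end{proof}

\section*{Appendix D: Upper bound for the Dirichlet process prior}

In this section, we prove Proposition \ref{prop:DP}. Constants may now depend on $\alpha$ and on $G_0=\sum_{j=1}^kw_j\delta_{y_j}$. We write $h$ for the Hellinger distance, $h^2(p,q):=\int(p^{1/2}-q^{1/2})^2$, and $R(G):=L(G)/L(G_0)$.

\begin{proof}[Proof of Proposition \ref{prop:DP}]
By Proposition \ref{prop:rho}$(b)$, $\rho_n\asymp n^{-1/3}$. The second assertion thus follows from Proposition \ref{prop:lower}. By Proposition \ref{prop:upper}, it remains to show that $W_1(\GB,G_0)=\OP(s_n)$, where $s_n:=(n^{-1}\log n)^{1/3}$.

\medskip
\noindent$\bullet$ \emph{The maximal likelihood ratio.}
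The resolution $r_n(x)$ is at least $(6n)^{-1/3}$, and at least the smaller of $1$ and $\min_j|x-y_j|$. Hence $[-2\log n,2\log n]$ is covered by $O(\log n)$ consecutive intervals of the form $I=[x,x+r_n(x)/8)$. Let $u=p_0-\hat p_n$ and $\nu=\Pn-P_0$. Since $u''=u+\GM-G_0$,
\[
\int_I|u'|\lesssim\sup_I|u|+|I|\,\{\GM(I)+G_0(I)\}.
\]
By Lemma \ref{lem:local} with radius $r_n(x)/4$ and Lemmas \ref{lem:res}$(a)$ and \ref{lem:emp}, the right-hand side has $L^2$-norm at most a multiple of $\{p_0(x)/(nr_n(x))\}^{1/2}$. The $L^2$-norm of $\omega_\nu(I)$ is at most a multiple of $\{p_0(x)r_n(x)/n\}^{1/2}$. So \eqref{eq:parts} gives $E|\int_I(u/p_0)\,\dd\nu|\lesssim1/n$.

The complement of the union of these intervals has $P_0$-probability $O(n^{-2})$. With probability tending to one it contains no observation, and then
\[
\log R(\GM)\le-n\int\frac u{p_0}\,\dd\nu\le n\sum_I\Big|\int_I\frac u{p_0}\,\dd\nu\Big|+O(n^{-1}).
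\]
Here we used $\log t\le t-1$, $\int u=0$ and $u\le p_0$. Thus $\log R(\GM)=\OP(\log n)$.

\medskip
\noindent$\bullet$ \emph{The marginal likelihood.}
Suppose that $G(B(y_j,1/n))/w_j\in[1-1/n,1-1/(2n)]$ for all $j$. Then $p_G\ge(1-1/n)e^{-1/n}p_0$, so $R(G)\gtrsim1$ for every sample. For large $n$, the masses of these $k$ intervals and of the rest of the line have a Dirichlet prior distribution, with $k$ parameters of order $1/n$ and one of order $1$. The constraints define a box of volume of order $n^{-k}$, on which the Dirichlet density is at least a fixed negative power of $n$. Hence $\int R\,\dd\Pi\ge n^{-a}$ for some constant $a$ and every sample.

\medskip
\noindent$\bullet$ \emph{Hellinger error and tails of the Bayes estimator.}
As in Walker and Hjort (2001), we use $R(G)\le R(\GM)^{1/2}R(G)^{1/2}$ and $E\,R(G)^{1/2}\le\exp\{-nh^2(p_G,p_0)/2\}$. For any $a'>0$, they give
\[
E\Big[\mathbf 1\{R(\GM)\le n^{a'}\}\,\Pi\big(nh^2(p_G,p_0)>(2a+a'+2)\log n\mid X_1,\ldots,X_n\big)\Big]\le1/n.
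\]
By convexity of $h^2$, it follows that $h(\hat p_n^\Pi,p_0)=\OP(s_n^{3/2})$. Let $t_n:=(\log n)^{2/\kappa}$. Since $E\,R(G)=1$ and the prior mean is $\alpha/\alpha(\R)$, we also have
\[
E\int(|y|-t_n)_+\,\dd\GB(y)\le\frac{n^a}{\alpha(\R)}\int(|y|-t_n)_+\,\dd\alpha(y)=o(n^{-1}).
\]

\medskip
\noindent$\bullet$ \emph{Inversion.}
Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$, and put
\[
\varphi_1(y):=\min\Big\{t_n,\ \min_j\big[\varphi(y_j)+|y-y_j|\big]\Big\}.
\]
For large $n$, $\varphi_1=\varphi$ at the points $y_j$, and $\varphi(y)\le\varphi_1(y)+(|y|-t_n)_+$ everywhere. The function $\varphi_1$ is $1$-Lipschitz and piecewise linear, with $O(k)$ pieces. Its moving average $\varphi_2$ over intervals of length $2s_n$ satisfies $|\varphi_2-\varphi_1|\le s_n$, $\|\varphi_2\|_\infty\lesssim t_n$ and $\|\varphi_2''\|_2\lesssim s_n^{-1/2}$. By \eqref{eq:basic},
\[
\int\varphi_2\,\dd(\GB-G_0)=\int(\varphi_2-\varphi_2'')(\hat p_n^\Pi-p_0).
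\]
The densities are bounded by $1/2$, so their $L^1$- and $L^2$-distances are at most $2h(\hat p_n^\Pi,p_0)$. Taking the supremum over $\varphi$ and using Kantorovich--Rubinstein duality, we conclude that
\[
W_1(\GB,G_0)\lesssim s_n+(t_n+s_n^{-1/2})\,h(\hat p_n^\Pi,p_0)+\int(|y|-t_n)_+\,\dd\GB(y)=\OP(s_n).\qedhere
\]
\end{proof}

\end{document}
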